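\documentclass[reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\method}{\textsc{Replay-Cut}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Replay-Cut]{Replay-Cut: Optimal Rate Interpolation between Stochastic Gradient and Cutting-Plane Methods}
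\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work studies how gradient noise interacts with the linear rate of cutting-plane methods. We minimize a convex function to accuracy $\eps$ over a set of diameter $D$ in $\R^d$, using stochastic subgradients of variance $\sigma^2$. With $S=\sigma^2D^2/\eps^2$, we prove that $O(S)+\tilde O(d+dS^{1/3})$ queries suffice, with only polylogarithmic dependence on the Lipschitz constant. To our knowledge, the best previously published bound of this kind is $\tilde O(d+dS)$. Our guarantee also holds when the oracle chooses adaptively among approximate subgradients, and in that model we prove a matching lower bound. This determines the query complexity of that model in every parameter regime, up to logarithmic factors.
\end{abstract}

\maketitle

\section{Introduction}

A recurring finding in stochastic convex optimization is that noise is additive: the error after $T$ queries is the noiseless rate plus $\sigma D/\sqrt T$. Lan \cite{Lan} proved this for the accelerated rate $1/T^2$, and Kavis et al.\ \cite{KLBC} obtained it without knowledge of $\sigma$. Antonakopoulos, Kavis and Cevher \cite{AKC} carried this \emph{rate interpolation} to second-order methods. Their \textsc{Extra-Newton} has noiseless rate $1/T^3$, at the price of a further term for the Hessian noise. Agafonov et al.\ \cite{Ag24,Ag26} then improved the Hessian term and reached $1/T^{7/2}$.

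These faster rates rely on more smoothness and a richer oracle. In dimension $d$ there is a noiseless rate that needs neither. Cutting-plane methods minimize any $G$-Lipschitz convex function with $O(d\log(GD/\eps))$ subgradients \cite{NY,Vaidya}, which is eventually faster than every polynomial rate. The limiting case of rate interpolation is therefore the following question.

\begin{center}
\emph{How much does gradient noise cost a method\\ whose noiseless convergence is linear?}
\end{center}

Put $S=(\sigma D/\eps)^2$ and $\Gamma=(GD/\eps)^2$. Stochastic gradient descent (SGD) uses $O(S+\Gamma)$ queries, which is far too many when $G\gg\sigma$. Cutting-plane methods with inexact or mini-batched gradients \cite{FGV,GZ,SZ} remove the polynomial dependence on $G$. They estimate every cut separately, however, and use $\tilde O(d+dS)$ queries.

The closest work to ours is by Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ}. They obtain the additive bound $\tilde O(d+S)$ when the noise has light tails at scale $\sigma/\sqrt d$ in every direction. Under a variance bound alone they obtain $\tilde O(d+dS)$, and they ask whether $\tilde O(d+S)$ is possible \cite[Open Problem 1]{MOSZ}.

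\medskip\noindent\textbf{Our contributions:}
\begin{enumerate}
\item We prove that $O(S)+\tilde O(d+dS^{1/3})$ queries suffice under a variance bound alone (Theorem~\ref{thm:upper}). Once $S$ exceeds $d^{3/2}$ by a polylogarithmic factor, this is $O(S)$, the cost of minimizing a linear function.
\item The guarantee holds even if the oracle chooses adaptively among $\delta$-subgradients, where $\delta$ is a constant fraction of $\eps$. In this model we prove that the minimax number of queries is
\[
\tilde\Theta\big(S+\min\{\Gamma,\ d+dS^{1/3}\}\big)
\]
(Theorem~\ref{thm:lower}). Thus noise is not additive there, and the exponent $1/3$ is exact.
\item For exact subgradients, we give a version that does not know $\sigma$. Its error is
\[
\tilde O\big(\sigma D/\sqrt T+\sigma D(d/T)^{3/2}\big)
\]
down to any prescribed floor (Corollary~\ref{cor:universal}).
\end{enumerate}

The upper bound has three ingredients. (\emph{i})~We work against a prior and query the posterior mean of the minimizer, then remove the prior by minimax duality, as was done for convex bandits in \cite{BDKP,BE}. (\emph{ii})~We keep a memory of $\tilde O(d)$ cuts, with an add-and-drop rule modelled on Vaidya's \cite{Vaidya}, and measure each with a batch of only $S^{1/3}$ samples. (\emph{iii})~We prove a local-time inequality, which limits how often the posterior mean can move across one of these inaccurate cuts. The third ingredient is the main new step.

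Two limitations should be stated. The upper bound counts queries only, and we do not give a computationally efficient implementation. The lower bound uses both the inexactness and the adaptivity of the oracle, so it does not determine the best exponent for a fixed oracle with exact subgradients.

\begin{table}[ht]
\centering
\caption{Query complexity in dimension $d$, up to logarithmic factors.}
\begin{tabular}{lll}
\toprule
Method & Oracle & Queries\\
\midrule
SGD \cite{NY} & bounded variance & $S+\Gamma$\\
Mini-batch cuts \cite{SZ,MOSZ} & bounded variance & $d+dS$\\
Isotropic cuts \cite{MOSZ} & isotropic light tails & $S+d$\\
\method\ [ours] & bounded variance, exact or inexact & $S+d+dS^{1/3}$\\
Lower bound [ours] & bounded variance, inexact, adaptive & $S+\min\{\Gamma,d+dS^{1/3}\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setup}

We consider
\begin{equation}\tag{Opt}
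\text{minimize } f(x)\quad\text{subject to } x\in\cX .
\end{equation}
Vector norms are Euclidean unless indicated, $x^*$ is a minimizer, and $f^*=f(x^*)$.

\begin{assumption}\label{as:f}
The known set $\cX\subset\R^d$ is convex and compact, with diameter at most $D$. The function $f$ is convex and $G$-Lipschitz on $\cX$.
\end{assumption}

\noindent\textbf{Oracle feedback structure.} The method receives stochastic subgradients and no function values.

\begin{assumption}\label{as:oracle}
When a point $x$ is first queried, the oracle fixes a distribution $P_x$. This choice may depend on $f$ and on the past. Every query at $x$ returns a fresh sample $g\sim P_x$. The mean $F(x)$ of $P_x$ satisfies
\[
\norm{F(x)}\le G,\qquad \E_{g\sim P_x}\norm{g-F(x)}^2\le\sigma^2,
\]
and is a $\delta$-subgradient:
\begin{equation}\label{eq:sub}
f(u)\ge f(x)+\ip{F(x)}{u-x}-\delta\qquad\text{for all }u\in\cX .
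\end{equation}
\end{assumption}

The usual stochastic oracle is the special case in which $\delta=0$ and all $P_x$ are fixed in advance. Positive $\delta$ arises when $f$ is a maximum whose inner problem is solved approximately \cite{DGN}. The choice depends on the past if, for example, the inner solver is warm-started. SGD needs no modification in this model, and has expected error at most $\delta+D\sqrt{(G^2+\sigma^2)/T}$.

An \emph{instance} is a function together with an oracle. A possibly randomized method \emph{solves} (Opt) if, on every instance, it returns $\hat x$ with $f(\hat x)-f^*\le\eps$ with probability at least $2/3$.

\section{Method}

We first describe a conceptual algorithm that knows a prior over instances. We then remove the prior.

\subsection{Bayesian algorithm}

Call an instance \emph{normalized} if $D=\delta=1$, $G\ge2$, $\sigma\ge1$, and its answers lie in a given finite set. Let the instance be drawn from a known, finitely supported prior on normalized instances. For a random vector $F$, write
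\[
\Var(F)=\E\norm{F-\E F}^2,\qquad \Cov(F,x^*)=\E\ip{F-\E F}{x^*-\E x^*}.
\]
In Algorithm~\ref{alg}, every expectation, variance and covariance is conditional on all answers received so far. We write $\bar F_s$ for the current posterior mean of $F_s$.

\begin{algorithm}[ht]
\caption{\method}\label{alg}
\textbf{Input}: prior; $b=\lceil\sigma^{2/3}\rceil$, $\lambda=240\sigma^2$, $\Lambda=30\ln(1+G^2)$; empty memories $\cM_0,\cM_1,\dots$
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Set $X_t=\E x^*$. Denote $F_t=F(X_t)$ and $\ell_t(u)=\ip{F_t}{X_t-u}$.
\STATE \emph{Probe.} Query $X_t$. Repeat while $\Var(F_t)>12\sigma^2$ or $|\Cov(F_t,x^*)|>1/2$.
\STATE Set $\gamma_t=\E\,\ell_t(x^*)$. If $\gamma_t<1$, return $X_t$. Otherwise round $t$ has \emph{level} $j=\lfloor\log_2\gamma_t\rfloor$.
\STATE \emph{Store.} Set $A_t=\lambda I+4^{-j}\sum_{s\in\cM_j}\bar F_s\bar F_s^\top$. If $4^{-j}\bar F_t^\top A_t^{-1}\bar F_t>1$, add $t$ to $\cM_j$ and query $X_t$ another $b$ times.
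\STATE \emph{Replay.} While some $s\in\bigcup_i\cM_i$ has $|\Cov(F_s,x^*)|>1/2$, query $X_s$.
\STATE \emph{Drop.} For every $i$, remove from $\cM_i$ each $s$ with $\E\,\ell_s(x^*)>2^i\Lambda$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Posterior mean:} The centers $X_t$ form a martingale whose squared increments sum to at most $1$ in expectation. A probe that does not certify $X_t$ forces the center to move against $\bar F_t$. If $\bar F_t$ is large, this move can be tiny in the Euclidean norm, so we measure it with $A_t$.

\smallskip\noindent\textbf{Memory of cuts:} A gradient that is large relative to $A_t$ is stored. This happens only $\tilde O(d)$ times. A stored cut has error about $\sigma/\sqrt b$, which is far too large for discarding a half-space, so we use it only to measure movement.

\smallskip\noindent\textbf{Replay:} If the error of a stored cut is correlated with $x^*$, resampling that cut gives information about $x^*$. We do so until the correlation is small. The total cost is $O(\sigma\sqrt T)$ among $T$ queries.

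\begin{theorem}\label{thm:bayes}
For every such prior, with probability at least $2/3$, Algorithm~\ref{alg} returns a point with $f(X_t)-f^*\le12$ within $O(\sigma^2+d\sigma^{2/3}\Lambda^4)$ queries.
\end{theorem}

The proof rests on one inequality. Let time $t$ be the start of round $t$, and let time $t+\frac12$ be the end of its probe. For such a time $v$, let $\E_v$ be the posterior expectation, $X_v=\E_vx^*$, and $\bar F_{s,v}=\E_vF_s$.

\begin{proposition}\label{prop:template}
Suppose round $s$ is stored in $\cM_j$. Let $\mathcal T_s$ be the set of later rounds of level $j$ that begin with $s\in\cM_j$. Then
\[
\E_{s+\frac12}\sum_{t\in\mathcal T_s}\min\Big\{1,\ 4^{-j}\big\langle\bar F_{s,t+\frac12},X_{t+\frac12}-X_t\big\rangle^2\Big\}=O(\Lambda^2\sigma^{2/3}).
\]
\end{proposition}

Applied directly, the martingale bound and an error of size $\sigma/\sqrt b$ suggest a bound of order $\sigma^2/b$. The proposition gives the square root of this. The reason is that the value of the cut at the center is confined from both sides. Convexity keeps it from being very negative at a nearly optimal center, while replay and dropping keep its posterior mean from being very positive. Each of the $\tilde O(d)$ cuts therefore costs $b$ queries to store and accounts for $\tilde O(\sigma/\sqrt b)$ rounds. Balancing these two costs gives $b\approx\sigma^{2/3}$.

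\subsection{Prior-free algorithm}

The next result converts a guarantee for every prior into a guarantee for every instance.

\begin{theorem}\label{thm:conversion}
Let $D=1$, $\eps=15$, $\delta\le1/2$ and $G,\sigma\ge1$. Suppose that, for every finitely supported prior on normalized instances with parameters $(2G,2\sigma)$, some deterministic method with $T$ queries has error at most $12$ with probability at least $2/3$. Then some randomized method solves \textup{(Opt)} with $T$ queries.
\end{theorem}

Rescaling, and increasing $G$ and $\sigma$ to $1$ if necessary, Theorems~\ref{thm:bayes} and~\ref{thm:conversion} give our main upper bound.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:f} and~\ref{as:oracle} with $\delta\le\eps/30$, some method solves \textup{(Opt)} with
\[
O\Big(S+d\,(1+S^{1/3})\log^4(2+\Gamma)\Big)\quad\text{queries.}
\]
\end{theorem}

\begin{corollary}\label{cor:universal}
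Let $\delta=0$, $0<\eps_0\le GD$ and $\Lambda_0=\ln(2+GD/\eps_0)$. For $T\ge Cd\Lambda_0^5$, with $C$ an absolute constant, there is a method that makes $T$ queries, does not know $\sigma$, and with probability at least $2/3$ achieves
\[
f(\hat x)-f^*\le O(\eps_0)+\Lambda_0^{O(1)}\,\sigma D\Big(\frac1{\sqrt T}+\frac{d^{3/2}}{T^{3/2}}\Big).
\]
\end{corollary}

\begin{remark}
Suppose one Hessian is charged as $d$ gradients, as in \cite{DCJ}. Then $T$ second-order iterations cost $dT$ gradients. With that budget, and $T\ge C\Lambda_0^5$, the corollary gives $O(\eps_0)+\tilde O(\sigma D/\sqrt{dT}+\sigma D/T^{3/2})$. No smoothness constant or Hessian variance appears. This comparison ignores arithmetic cost.
\end{remark}

\section{Lower bound}

The better of SGD and Theorem~\ref{thm:upper} is optimal in every regime.

\begin{theorem}\label{thm:lower}
Fix $\rho\in(0,1/30]$. Let $\delta=\rho\eps$ and $\Gamma\ge9$, and let $\cX$ be a Euclidean ball of diameter $D$. Every randomized method that solves \textup{(Opt)} needs at least
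\[
\frac{c_\rho}{(\ln 2d)^{4/3}}\Big(S+\min\{\Gamma,\ d+dS^{1/3}\}\Big)
\]
queries, where $c_\rho>0$ depends only on $\rho$.
\end{theorem}

\begin{remark}
Take $S=d$ and $\Gamma=d^2$. The noiseless problem and the noisy linear problem each cost $\tilde O(d)$ queries, whereas the combined problem costs $\tilde\Theta(d^{4/3})$.
\end{remark}

The hard function has two groups of variables, $Y$ and $Z$. In $Y$ there is a chain of $N$ hidden directions, as in \cite{Nem}, protected by a wall in the spirit of \cite{BJLLS}. The chain is visible only where $Z\approx AY$, for a hidden Gaussian matrix $A$ with $n\approx d$ rows. Placing an $\ell_\infty$ term in front of a chain is borrowed from the memory lower bound of \cite{MSSV}.

The noise erases the rows of $A$ from most answers, using the Bernoulli device of \cite{ACDFSW}. Each step of the chain then requires $\Omega(n)$ new bits about $A$, while an erased answer carries only $O(\log n)$ bits. Hiding the rows for $N$ steps takes variance $\tilde O(N^3)$, which produces the cube root.

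\section{Conclusion}

Gradient noise adds $O(S)+\tilde O(dS^{1/3})$ queries to the cutting-plane bound. This is optimal for methods that tolerate adaptively chosen approximate subgradients. We leave two questions unresolved: whether the bound can be attained in polynomial time, and how far exact subgradients can reduce the exponent $1/3$.

\appendix

\section{Preface}

Appendix~\ref{app:notation} fixes notation. Appendix~\ref{app:conversion} proves the conversion theorem, and Appendix~\ref{app:template} proves Proposition~\ref{prop:template}. Appendix~\ref{app:technical} counts stored cuts and repeated queries. The upper bounds are completed in Appendix~\ref{app:upper}, and the lower bound is proved in Appendix~\ref{app:lower}.

\section{Notation and Basic Facts}\label{app:notation}

This section concerns Algorithm~\ref{alg} on normalized instances. Times $v$ range over $1,\frac32,2,\dots$, and $v^+=v+\frac12$. We put $a_-=\max\{-a,0\}$ and $N=\sigma^{2/3}$. Note that $N\ge1$, $\sigma^2/b\le N^2$ and $\Lambda\ge48$.

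Since $\cX$ has diameter at most $1$, we have $\Var(x^*)\le1$ under every posterior. Orthogonality of martingale increments and Cauchy--Schwarz give
\begin{equation}\label{eq:qv}
\E_v\sum_{w\ge v}\norm{X_{w^+}-X_w}^2\le1,\qquad |\Cov(F,x^*)|\le\Var(F)^{1/2}.
\end{equation}
The first bound also holds for the increments between any increasing sequence of stopping times. By \eqref{eq:sub}, for all $u\in\cX$,
\begin{equation}\label{eq:onesided}
\ell_s(u)\ge f(X_s)-f(u)-1\ge-\big(f(u)-f^*+1\big).
\end{equation}
In particular, $\ell_s(x^*)\ge f(X_s)-f^*-1\ge-1$.

The posterior variance of $F_s$ is a nonnegative supermartingale. After $r$ fresh queries at $X_s$ its expectation is at most $\sigma^2/r$, because the posterior mean is at least as accurate as the sample mean. The probe and replay loops repeat a query only while this variance exceeds $1/4$. Hence both loops terminate almost surely.

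To keep all sums bounded, we stop the algorithm after an arbitrary fixed number of rounds. Our estimates do not depend on that number, and they pass to the limit by monotone convergence. Once the algorithm has stopped, the filtration is constant.

\section{Bayesian-to-Minimax Conversion (Theorem~\ref{thm:conversion})}\label{app:conversion}

\begin{proof}
We first discretize. Move each query $x$ to a nearest point $\tilde x$ of a fixed finite $1/(8G)$-net of $\cX$. Project each answer onto the centered ball of radius $R=8(G^2+\sigma^2)$, and round it to a fixed finite $1/8$-net of that ball.

Projection changes the mean by at most $\E\norm g^2/R\le1/8$ and does not increase the variance. Rounding changes the mean and the standard deviation by at most $1/8$ each. The new mean $F'$ therefore has norm at most $2G$, and the new standard deviation is at most $2\sigma$. Moreover, for $u\in\cX$,
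\[
f(u)\ge f(\tilde x)+\ip{F(\tilde x)}{u-\tilde x}-\tfrac12\ge f(x)+\ip{F'}{u-x}-\tfrac12-\tfrac18-\tfrac18-\tfrac14 .
\]
So every instance becomes a normalized instance with parameters $(2G,2\sigma)$. Moving the output to the net costs at most $1/8$.

Let $\mathcal A$ be the finite set of decision trees of depth at most $T$ whose queries, answers and outputs lie in these nets. By hypothesis, for every finitely supported prior on the original instances, some tree in $\mathcal A$ has error at most $15$ with probability at least $2/3$. By von Neumann's minimax theorem, for every finite set of instances, some distribution on $\mathcal A$ succeeds on each of them with probability at least $2/3$.

For a given instance, the distributions that succeed on it form a closed subset of the simplex on $\mathcal A$. These sets have the finite intersection property, so by compactness they have a common point.
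\end{proof}

\section{Template Movement Bound (Proposition~\ref{prop:template})}\label{app:template}

\begin{proof}
Condition on the history at time $s+\frac12$, and write $\E$ for $\E_{s+\frac12}$. Set
\[
F=2^{-j}F_s,\qquad \ell=2^{-j}\ell_s,\qquad \bar F_v=\E_vF,\qquad dF_v=\bar F_{v^+}-\bar F_v,\qquad dX_v=X_{v^+}-X_v.
\]
Let $\tau\ge s+1$ be the first integer time at which $s$ is no longer in $\cM_j$ or the algorithm has stopped. Sums over $v$ run over $s+1\le v<\tau$. The batch of round $s$ is complete by time $s+1$, so
\begin{equation}\label{eq:energy}
\E\sum_v\norm{dF_v}^2\le N^2,\qquad \E\sum_v\norm{dX_v}^2\le1 .
\end{equation}

\emph{Step 1: the value of the cut at the center.} Define
\[
H_v=\E_v\,\ell(X_v)=\E_v\,\ell(x^*)+\Cov_v(F,x^*).
\]
The replay and drop rules give the first bound below. The second follows from \eqref{eq:qv} and $\E|\ell(x^*)|\le4$, which holds because $\ell(x^*)\ge-1$ and $\E\,\ell(x^*)<2$:
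\begin{equation}\label{eq:H}
H_t\le\Lambda+1\ \text{ for integers }t\in[s+1,\tau),\qquad
\E|H_{s+1}|,\ \E|H_\tau|\le4+N\le5N .
\end{equation}

For $t\in\mathcal T_s$, put $\Delta_t=2^{-j}(f(X_t)-f^*+1)$. By \eqref{eq:onesided}, $\ell(X_t)\ge-\Delta_t$. Also $f(X_t)-f^*\le\ell_t(x^*)+1$ and round $t$ has level $j$. Hence $0\le\Delta_t\le G+2$ and $\E_{t^+}\Delta_t\le4$. The maximal inequality for nonnegative martingales yields
\begin{equation}\label{eq:max}
\E_{t^+}\sup_{v\ge t^+}\E_v\Delta_t\le\int_0^{G+2}\min\{1,4/r\}\,dr\le\Lambda .
\end{equation}

\emph{Step 2: anchors.} For the analysis only, we maintain an anchor $z_v$, starting from $z_{s+1}=X_s$. Put
\[
W_v=\ip{\bar F_v}{X_v-z_v}=\E_v\,\ell(z_v)-H_v,\qquad
\widetilde W_v=\ip{\bar F_{v^+}}{X_{v^+}-z_v}.
\]
Let $\theta=12\Lambda$. Call $t\in\mathcal T_s$ a \emph{reset} if
\[
|W_t|>\theta\qquad\text{or}\qquad\norm{X_t-z_t}^2>1/N .
\]
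At a reset, set $z_{t^+}=X_t$. At all other times the anchor stays fixed. Let $t_1<\dots<t_I$ be the resets. The level of round $t$ is known at time $t^+$, so the anchor is adapted and each $t_i^+$ is a stopping time.

For $i\ge2$, split $X_{t_i}-z_{t_i}$ as $-dX_{t_i}+(X_{t_i^+}-X_{t_{i-1}^+})+dX_{t_{i-1}}$. For $i=1$, use the diameter bound. Then \eqref{eq:qv} gives
\begin{equation}\label{eq:anchor}
\E\sum_i\norm{X_{t_i}-z_{t_i}}^2\le10 .
\end{equation}
In particular, the second condition causes at most $10N$ resets in expectation.

Write $W_{v^+}=\widetilde W_v-J_v$. Then $J_v=0$ except at resets, where $J_t=W_t+\ip{dF_t}{X_t-z_t}$. Also put $\kappa_v=\E_v[\widetilde W_v-W_v]=\E_v\ip{dF_v}{dX_v}$. By Cauchy--Schwarz, \eqref{eq:energy} and \eqref{eq:anchor},
\begin{equation}\label{eq:drift}
\E\sum_v|\kappa_v|\le N,\qquad \E\sum_i|J_{t_i}-W_{t_i}|\le4N .
\end{equation}

\emph{Step 3: there are $O(N)$ resets.} Let $V=\E\big[|W_\tau|+\sum_i|W_{t_i}|\big]$. Since $\ell(X_s)=0$, we have $W_{s+1}=-H_{s+1}$. Telescoping $W$ and using \eqref{eq:H} and \eqref{eq:drift},
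\begin{equation}\label{eq:signed}
\E\Big[W_\tau+\sum_iW_{t_i}\Big]\le5N+N+4N=10N .
\end{equation}

Next we bound the negative parts. Let $M_0=0$ and $M_i=\sup_{v\ge t_i^+}\E_v\Delta_{t_i}$. By Step 1,
\[
(W_{t_i})_-\le M_{i-1}+\Lambda+1,\qquad (W_\tau)_-\le M_I+|H_\tau| .
\]
Applying \eqref{eq:max} at the stopping times $t_i^+$ gives $\E\sum_{i\le I}M_i\le\Lambda\,\E I$. So the negative parts sum to at most $3\Lambda\,\E I+5N$ in expectation. Since $|a|=a+2a_-$, inequality \eqref{eq:signed} implies
\[
V\le20N+6\Lambda\,\E I .
\]
On the other hand, the definition of a reset gives $V\ge12\Lambda(\E I-10N)$. Combining the two,
\begin{equation}\label{eq:resets}
\E I\le21N,\qquad V\le127\Lambda N .
\end{equation}

\emph{Step 4: local time.} We now use a discrete form of Tanaka's formula. Let $\psi(w)=w^2/2$ for $|w|\le2\theta$, and $\psi(w)=2\theta|w|-2\theta^2$ otherwise. This function is convex, nonnegative and $2\theta$-Lipschitz, with $\psi(0)=0$. Define
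\[
B_v=\psi(\widetilde W_v)-\psi(W_v)-\psi'(W_v)(\widetilde W_v-W_v)\ge0 .
\]
Telescoping $\psi(W_v)$ and using \eqref{eq:drift} and \eqref{eq:resets},
\[
\E\sum_vB_v\le2\theta\,\E\Big[|W_\tau|+\sum_v|J_v|+\sum_v|\kappa_v|\Big]\le2\theta(V+5N)=O(\Lambda^2N).
\]

Suppose $t\in\mathcal T_s$ is not a reset. Then $|W_t|\le\theta$, so $B_t\ge\frac12\min\{1,(\widetilde W_t-W_t)^2\}$. Moreover,
\[
\ip{\bar F_{t^+}}{dX_t}=\widetilde W_t-W_t-\ip{dF_t}{X_t-z_t}.
\]
Therefore
\[
\min\{1,\ip{\bar F_{t^+}}{dX_t}^2\}\le4B_t+\frac2N\norm{dF_t}^2 .
\]
These rounds contribute $O(\Lambda^2N)+2N$ in expectation. Each reset contributes at most $1$, and \eqref{eq:resets} completes the proof.
\end{proof}

\section{Technical Lemmas for the Main Proofs}\label{app:technical}

\begin{lemma}\label{lem:memory}
The number $n_j$ of rounds ever stored in $\cM_j$ satisfies $\E n_j\le d\Lambda$.
\end{lemma}

\begin{proof}
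For a matrix $U$, let $\varphi(U)=\ln\det B$, where $B=I+U^\top U$. The second derivative of $\varphi$ in a direction $E$ is
\[
2\operatorname{tr}(B^{-1}E^\top E)-\norm{B^{-1/2}(E^\top U+U^\top E)B^{-1/2}}_F^2\ge-4\norm E_F^2 ,
\]
because $UB^{-1/2}$ and $B^{-1/2}$ have operator norm at most $1$. Hence $\varphi+2\norm\cdot_F^2$ is convex.

Let $U$ have rows $2^{-j}\lambda^{-1/2}F_s^\top$ for $s\in\cM_j$, and define
\[
\Phi=\varphi(\E_vU)+2\norm{\E_vU}_F^2-2\E_v\norm U_F^2
=\varphi(\E_vU)-\frac{2}{4^j\lambda}\sum_{s\in\cM_j}\Var_v(F_s).
\]
Initially $\Phi=0$. While $\cM_j$ is unchanged, $\Phi$ is a submartingale by Jensen's inequality.

An insertion increases $\Phi$ by at least $\ln2-24\sigma^2/\lambda=\ln2-0.1$, by the store test and the stopping rule of the probe. A drop decreases $\Phi$ by at most $\ln(1+G^2)=\Lambda/30$. The martingale $1+2^{-j}\E_v\ell_s(x^*)$ is nonnegative and is at most $3$ at insertion. So a stored round is dropped with conditional probability at most $3/\Lambda$. The final potential thus satisfies $\E\Phi\ge(\ln2-0.2)\E n_j\ge0.49\,\E n_j$.

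By the arithmetic--geometric mean inequality and $\ln(1+x)\le1+x/4$,
\[
\Phi\le d\ln(1+n_jG^2/d)\le d\ln(1+G^2)+d+n_j/4 .
\]
Hence $0.24\,\E n_j\le d(\Lambda/30+1)$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:replay}
Among the first $T$ queries, the expected number that are probe repetitions or replays is at most $4\sigma\sqrt T+T/12$.
\end{lemma}

\begin{proof}
After a probe query at $X_t$, the posterior variance of $F_t$ has conditional expectation at most $\sigma^2$. It therefore exceeds $12\sigma^2$ with probability at most $1/12$. So the variance test causes at most $T/12$ queries in expectation.

For the covariance tests, index time by queries. Let $\E^i$ be the posterior expectation before query $i$, and put $Y_i=\E^ix^*$. Let $g_i$ be the answer to query $i$, and let $\xi_i$ be its noise. Suppose a covariance test causes query $i$, at a point $p$. Let $i'<i$ be the most recent earlier query at $p$. Then
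\[
\tfrac12<\big|\E^i\ip{F(p)}{x^*-Y_i}\big|=\big|\E^i\ip{g_i}{Y_{i+1}-Y_i}\big|=\big|\E^i\ip{g_i-g_{i'}}{Y_{i+1}-Y_i}\big| .
\]
Here $g_i-g_{i'}=\xi_i-\xi_{i'}$, and the map $i\mapsto i'$ is injective. So the sum of $\norm{g_i-g_{i'}}^2$ over these queries has expectation at most $4\sigma^2T$. Also $\E\sum_i\norm{Y_{i+1}-Y_i}^2\le1$. By Cauchy--Schwarz, the expected number of these queries is at most $4\sigma\sqrt T$.
\end{proof}

\section{The Upper Bounds (Theorem~\ref{thm:bayes} and Corollary~\ref{cor:universal})}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Consider a round $t$ of level $j$ that is not stored, and put $dX_t=X_{t^+}-X_t$. At the end of the probe,
\[
\ip{\bar F_{t,t^+}}{-dX_t}=\gamma_t+\Cov_{t^+}(F_t,x^*)\ge2^j-\tfrac12\ge2^{j-1}.
\]
Since the store test fails, Cauchy--Schwarz gives $dX_t^\top A_t\,dX_t\ge1/4$. Truncating summands at $1$ preserves this inequality, so
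\[
\frac14\le\lambda\norm{dX_t}^2+\sum_{s\in\cM_j}\min\big\{1,\ 4^{-j}\ip{\bar F_{s,t^+}}{dX_t}^2\big\}.
\]

As $\gamma_t\le G$, there are at most $\Lambda$ levels. By Lemma~\ref{lem:memory}, at most $d\Lambda^2$ rounds are stored in expectation. Sum the last inequality over the unstored rounds, and apply \eqref{eq:qv} and Proposition~\ref{prop:template}. The expected number of rounds is then at most
\[
1+d\Lambda^2+4\lambda+d\Lambda^2\cdot O(\Lambda^2N)=O(\sigma^2+dN\Lambda^4).
\]

Let $Q$ be the total number of queries. Each query is the first of its round, belongs to a batch, or is counted in Lemma~\ref{lem:replay}. Therefore
\[
T\,\mathbb P(Q>T)\le\E\min\{Q,T\}\le O(\sigma^2+dN\Lambda^4)+bd\Lambda^2+4\sigma\sqrt T+T/12 .
\]
For a suitable $T=O(\sigma^2+dN\Lambda^4)$, this gives $\mathbb P(Q>T)\le1/6$.

When the algorithm returns $X_t$, we have $\E_{t^+}[f(X_t)-f^*]\le\gamma_t+1<2$. By Markov's inequality, it returns a point with error above $12$ with probability at most $1/6$.
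\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
We guess the noise level and merge the results by line searches, as in the post-processing of \cite{SZ,MOSZ}. There are $O(\Lambda_0)$ accuracies $\eps_i=2^i\eps_0\le2GD$ with $i\ge0$. For each, run Theorem~\ref{thm:upper} twice, with budget $T'=\Omega(T/\Lambda_0)$ and noise bound $\sigma_i=\eps_i\sqrt{S'}/D$. This budget allows
\[
S'=\Omega\big(\min\{T',\ (T'/(d\Lambda_0^4))^3\}\big).
\]
Consider the least $i$ with $\sigma_i\ge\sigma$. With probability at least $8/9$, one of its two outputs has error at most $\eps_0+2\sigma D/\sqrt{S'}$. If there is no such $i$, every point of $\cX$ satisfies this bound.

Merge the outputs one at a time. To merge $p$ and $q$, bisect $[p,q]$ for $O(\Lambda_0)$ steps, until the interval has length at most $\eps_0/(G\Lambda_0)$, and keep an endpoint. At each midpoint, use the sign of an estimate of $\ip{F}{q-p}$ from a batch of $\Omega(T/\Lambda_0^2)$ queries.

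By Chebyshev's inequality, with probability at least $8/9$ all these estimates have error at most $\zeta=O(\sigma D\Lambda_0^2/\sqrt T)$. On this event, \eqref{eq:sub} shows that on each side of the final interval, $f$ is at least its value at the adjacent endpoint minus $\zeta$. Each merge therefore loses at most $\zeta+\eps_0/\Lambda_0$. Summing over the merges proves the claim.
\end{proof}

\section{The Lower Bound (Theorem~\ref{thm:lower})}\label{app:lower}

Rescale so that $D=1$, $\eps=1/2$ and $\delta=\rho/2$, and center the ball $\cX$ at the origin. Put
\[
\beta=120/\delta,\qquad \eta=\delta/(4\beta),\qquad m=\lceil8\eta^{-2}\ln2d\rceil .
\]

\begin{proposition}\label{prop:hard}
Let $N\ge2$ and $n$ be integers with
\[
Nm\le n\le d/2,\qquad \sigma^2\ge64\beta^2mN^3,\qquad G^2\ge400\beta^2nN .
\]
If $T+1\le nN/(8\ln8n)$, then no method solves \textup{(Opt)} with $T$ queries.
\end{proposition}

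\begin{proof}
\emph{Step 1: the function.} Let $k=Nm$, and split $\R^k$ into $N$ blocks of size $m$. Let $v_j$ have independent uniform entries $\pm m^{-1/2}$ on block $j$ and zeros elsewhere. The $v_j$ are orthonormal. Put
\[
p_j=v_1+\dots+v_j,\qquad \cC_j=\operatorname{conv}\{0,p_1,\dots,p_j\}.
\]
Independently, let $A\in\R^{n\times k}$ have standard Gaussian entries. Let $\mathcal E$ be the event that $\norm A_{\rm op}\le3\sqrt n$ and every row of $A$ has norm at most $2\sqrt k$. Standard Gaussian concentration gives $\mathbb P(\mathcal E^c)\le e^{-n/2}+ne^{-k/2}$.

Write the first $k+n$ coordinates of $x$ as $(y,z)$. Set $Y=4\sqrt N\,y$ and $Z=12\sqrt{nN}\,z$, and define
\[
f_j(x)=\max\Big\{\beta\dist(Y,\cC_j),\ \ \max_{l\le j}\big(1-\ip{v_l}Y\big),\ \ \beta\norm{Z-AY}_\infty\Big\},\qquad f=f_N .
\]
The \emph{pieces} of $f_j$ are the wall (first term), the $j$ links (second term), and the $2n$ linear gates $\pm\beta(Z-AY)_i$.

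The function $f$ is convex and nonnegative, and it vanishes at $Y=p_N$, $Z=Ap_N$. On $\mathcal E$, this point has $\norm y,\norm z\le1/4$, so $f^*=0$. Also on $\mathcal E$, every piece has Lipschitz constant at most $20\beta\sqrt{nN}\le G$.

\emph{Step 2: the ideal oracle.} The oracle keeps a counter $j$, initially $1$. At a new point $x$ with $f_j(x)<1-\delta/2$, it \emph{advances}, increasing $j$ by one. The ideal run ends if $j$ reaches $N$. Since $v_l\perp\cC_j$ for $l>j$,
\begin{equation}\label{eq:future}
|\ip{v_l}Y|\le\dist(Y,\cC_j)\le f_j(x)/\beta\qquad(l>j).
\end{equation}
After an advance, the new link therefore has value at least $1-1/\beta$. So with the updated counter we always have $f_j(x)\ge1-\delta/2$.

The oracle selects a largest piece of $f_j$ at $x$, breaking ties by a fixed rule. Let $h$ be the affine tangent of that piece at $x$. For the wall or a link, the oracle returns $\nabla h$. For a gate, it returns $\nabla h$ with its $y$-part multiplied by $N\chi$, where $\chi$ is a fresh Bernoulli$(1/N)$ coin. This defines $P_x$. Its mean is $\nabla h$, and on $\mathcal E$ its variance is at most $N\cdot16\beta^2N\cdot4k\le\sigma^2$.

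Links and gates satisfy $h\le f$. For the wall, $h(x')=\beta\ip u{Y'-P}$, where $P$ is the projection of $Y$ onto $\cC_j$ and $u=(Y-P)/\norm{Y-P}$. Call this selection a \emph{failure} if $\ip u{p_l-p_j}>\eta$ for some $l>j$. If it is not a failure, then $\ip u{Q-P}\le\eta$ for all $Q\in\cC_N$, and so $h\le f+\delta/4$.

By \eqref{eq:future},
\[
f(x)\le\max\{f_j(x),\,1+f_j(x)/\beta\}\le h(x)+3\delta/4 .
\]
Hence, in the absence of a failure, $\nabla h$ is a $\delta$-subgradient at $x$. In that case also $f(x)\ge1-3\delta/4>\eps$.

The actual oracle follows the ideal one until a failure occurs or the counter reaches $N$. From then on it returns exact subgradients at new points. On $\mathcal E$ this satisfies Assumption~\ref{as:oracle}. On $\mathcal E^c$ we use the zero function instead.

Fix the random seed of the method, and treat its output as query $T+1$. The method can succeed only if $\mathcal E$ fails, or if the ideal run has a failure or reaches $N$.

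\emph{Step 3: failures are rare.} In the ideal run, the event that a given query is answered with counter $j$ does not depend on $v_{j+1},\dots,v_N$. On that event, the vector $u$ does not depend on them either. By Hoeffding's inequality, a failure occurs with probability at most
\[
(T+1)Ne^{-m\eta^2/2}\le d^3(2d)^{-4}.
\]

\emph{Step 4: the counter rarely reaches $N$.} Draw one coin for each query in advance. By Markov's inequality, the probability that more than $n/2$ coins equal $1$ is at most $1/(4\ln8n)\le0.05$. Condition on $v_1,\dots,v_N$ and on a coin sequence with at most $n/2$ ones.

The \emph{pattern} of an ideal run records, for each query, the selected piece and whether the counter advanced. There are at most $(8n)^{T+1}$ patterns. Fix a pattern with $N-1$ advances. Call row $i$ \emph{exposed} if one of its gates is selected at a query whose coin equals $1$. The pattern determines the set $U$ of unexposed rows, and $n'=|U|\ge n/2$. By induction on the queries, the pattern and the exposed rows determine every query and every answer. Condition on the exposed rows, so that the queries associated with this pattern are fixed.

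Let $(Y^{(j)},Z^{(j)})$ be the query at which the counter leaves $j$. Write the projection of $Y^{(j)}$ onto $\cC_j$ as $\sum_{l\le j}c_{jl}v_l$. If the pattern occurs, then $f_j<1-\delta/2$ at this query. The wall and link $j$ give $c_{jj}\ge\delta/2-1/\beta\ge\delta/4$. On $\mathcal E$, the wall and the gates give
\[
\Big\lVert Z^{(j)}_U-\sum_{l\le j}c_{jl}w_l\Big\rVert\le\frac{4\sqrt n}\beta\le\frac{6\sqrt{n'}}\beta,\qquad\text{where } w_l=A_Uv_l .
\]
Thus $w_j$ lies in a ball of radius $24\sqrt{n'}/(\beta\delta)=\sqrt{n'}/5$, whose center is determined by $w_1,\dots,w_{j-1}$.

We have not conditioned on $\mathcal E$ or on the occurrence of the pattern, so the $w_l$ are independent standard Gaussian vectors in $\R^{n'}$. Multiplying the maximal density by the volume, any ball of radius $r\sqrt{n'}$ has Gaussian measure at most $(r\sqrt e)^{n'}$. For $r=1/5$, this is at most $e^{-n/2}$. So the pattern occurs together with $\mathcal E$ with probability at most $e^{-n(N-1)/2}$. A union bound over patterns gives
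\[
(8n)^{T+1}e^{-nN/4}\le e^{-nN/8}.
\]

The exceptional probabilities in Steps 1, 3 and 4 sum to less than $1/3$. Averaging over the seed, the method therefore succeeds with probability less than $1/3$ on some fixed instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants may depend on $\rho$. We first recall two standard bounds.

For the first, take $f(x)=\pm3\eps x_1/D$, with Gaussian noise of variance $\sigma^2$ in the first coordinate. No point is $\eps$-optimal for both signs, and each query contributes Kullback--Leibler divergence $18/S$. By Pinsker's inequality, at least $\max\{1,S/81\}$ queries are needed.

For the second, randomized methods with exact subgradients need $\Omega(\Gamma)$ queries on a ball of dimension $O(\Gamma)$ \cite{NY,GKNS}. Decreasing $G$ if necessary, this gives $\Omega(\min\{\Gamma,d\})$.

Now let $c>0$ be a small constant, and put
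\[
N=\lfloor c(S/m)^{1/3}\rfloor .
\]
If $N<2$, then $d+dS^{1/3}=O(dm^{1/3})$, and the two standard bounds suffice. Otherwise put
\[
n=\lfloor\min\{d/2,\ c\Gamma/N\}\rfloor .
\]
If $n\ge Nm$, Proposition~\ref{prop:hard} gives the lower bound $\Omega(\min\{dN,\Gamma\}/\ln2d)$. Together with $\Omega(S)$, this proves the claim.

If $n<Nm$, there are two cases. Either $d<2Nm$, and then $d+dS^{1/3}=O(mS)$. Or $c\Gamma<N^2m$, and then $\Gamma=O(S)$. Since $m=O(\ln2d)$, the bound $\Omega(S)$ suffices in both cases.
\end{proof}

\end{document}
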